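# A Short Proof of the Error Bound for Covariate-Adjusted Regularized Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for covariate-dependent networks by score matching relies on an error bound for a group-penalized estimator, due to Hudson and Shojaie. Existing proofs of such bounds either split the error into active and inactive parts and then reassemble it, or start from the subgradient equations of the estimator. We give a proof that does neither. It consists of one lower bound on the objective function and one completed square. The proof gives the original constant 4 for every parameter whose objective value is at most that of the true parameter, and so it also shows that the estimator exists. For exact minimizers the constant improves to 2. An example shows that both constants are optimal.

## 1 Introduction

Score matching allows one to fit graphical models whose normalizing constants are intractable [4, 10]. Hudson and Shojaie [3] use it to compare two networks while adjusting for covariates. They place a group LASSO penalty on the edge parameters, leave the main effects of the covariates unpenalized, and correct the bias of the resulting estimate. The bias correction rests on Theorem 2 of [3], the one theorem proved in that paper. It bounds the estimation error by $4\lambda|S|/C^2$, where $\lambda$ is the tuning parameter, $S$ is the set of active edges, and $C$ is a compatibility constant.

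Two approaches to such bounds are in common use. The proof in [3] follows Bühlmann and van de Geer [1, Chapter 6]; see also [9], and [5] for the group LASSO. It derives an inequality between the active and inactive parts of the error, from which the full error must then be rebuilt. The second approach starts from the Karush–Kuhn–Tucker (KKT) conditions [2, 6, 7]. It yields better constants, at the price of subdifferential calculus.

In this paper, we work throughout with the full error $N$ and the quantity $M$ that the compatibility condition controls. In these terms, the penalty increment is at least $N-2M$, and the compatibility cone is $\{N\le 4M\}$. A single inequality then both places the error in the cone and bounds it.

Our argument is a streamlining of the classical ones and does not rest on a new principle. Comparing objective values and bounding the penalty by the triangle inequality are standard steps [1, 9]. The closest work is that of Sun and Zhang [6], who obtain the constant 2 for the ordinary LASSO, and of Huang et al. [2] on the Cox model. As we recall it, the proof in [2] also ends with a scalar quadratic inequality relating the total and active errors, and we do not claim that device as ours.

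Section 2 introduces the estimator and the assumptions, and corrects two misprints in [3]. Section 3 contains the proof and its consequences. In Section 4, we show that the constants are optimal, and in Section 5, we compare the proof with earlier ones.

## 2 Overview of the Setting

### 2.1 The Regularized Score Matching Estimator

We fix a node $j$ and a group of $n$ subjects, and we omit the node and group labels from the parameters. The parameter $\beta$ consists of blocks in $\mathbb R^d$. The block $\beta_0$ holds the main effects and is unpenalized. The edge blocks $\beta_k$, indexed by a set $K\subseteq\{1,\dots,p\}$, are penalized. In the notation of [3], $\beta_0=\boldsymbol\theta_j$ and $\beta_k=\alpha_{j,k}$.

The conditional density of node $j$, given the other nodes and the covariates $w$, is proportional to $\exp\langle\beta^*,T(x,w)\rangle$. Here $\beta^*$ is the true parameter, and for known functions $\zeta$, $\psi$ and $\phi$,

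$$
T_0(x,w)=\big(\zeta(x_j,\phi_c(w))\big)_{c=1}^d,\qquad T_k(x,w)=\psi(x_j,x_k)\,\phi(w).
$$

Let $v\ge0$ be the score matching weight function, and let dots denote derivatives in $x_j$. Let $\mathcal V$ be the matrix with rows $v(X_{i,j})^{1/2}\,\dot T(X_i,W_i)^\top$, and let $u$ be the sample average of $v\ddot T+\dot v\dot T$. The loss, the penalty and the objective function are

$$
L(\beta)=\frac{1}{2n}\|\mathcal V\beta\|_2^2+\langle u,\beta\rangle,\qquad
\mathcal P(\beta)=\sum_{k\in K}\|\beta_k\|_2,\qquad
F=L+\lambda\mathcal P,
$$

where $\lambda>0$. The estimator $\tilde\beta=(\tilde{\boldsymbol\theta},\tilde{\boldsymbol\alpha})$ is any minimizer of $F$.

Write $Q(h)=n^{-1}\|\mathcal Vh\|_2^2$ and $z=\nabla L(\beta^*)$. Because $L$ is quadratic,

$$
L(\beta^*+h)-L(\beta^*)=\tfrac12Q(h)+\langle z,h\rangle. \tag{1}
$$

The event considered in [3] is

$$
\mathcal E=\Big\{\max_{k\in K\cup\{0\}}\|z_k\|_2\le\lambda_0\Big\}.
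$$

In [3], the edge index ranges sometimes over all $k$ and sometimes over $k\ne j$. Either choice of $K$ is allowed here. As the proof in [3] requires, the same set is used in $\mathcal P$ and in $\mathcal E$.

### 2.2 The Compatibility Condition

Let $S=\{k\in K:\beta^*_k\neq0\}$, and define

$$
N(h)=\|h_0\|_2+\sum_{k\in K}\|h_k\|_2,\qquad
M(h)=\tfrac12\|h_0\|_2+\sum_{k\in S}\|h_k\|_2 .
$$

These are the left-hand sides of Theorem 2 and Definition 1 of [3], respectively.

**Definition 1 (Compatibility Condition).** Let $C>0$ and $\gamma=|S|/C^2$. The compatibility condition holds with constant $C$ if

$$
M(h)^2\le\gamma\,Q(h)\qquad\text{whenever}\qquad N(h)\le4M(h).
$$

Written out, the restriction $N(h)\le 4M(h)$ is the usual cone

$$
\sum_{k\in K\setminus S}\|h_k\|_2\le3\sum_{k\in S}\|h_k\|_2+\|h_0\|_2 .
$$

The condition forces $\gamma>0$, as is seen by taking $h_0$ to be the only nonzero block.

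Definition 1 is exactly the condition used in the proof in [3]. The definition printed there has two misprints: it omits the factor $n^{-1}$ in $Q$, and it interchanges $S$ and its complement in the cone. Appendix B shows that the theorem is false if either misprint is taken literally.

## 3 Consistency of the Regularized Score Matching Estimator

### 3.1 The Error Bound

The following result contains Theorem 2 of [3].

**Theorem 1.** *Suppose that $\lambda_0\le\lambda/2$ and that the compatibility condition holds. On $\mathcal E$, every $\beta$ with $F(\beta)\le F(\beta^*)$ satisfies $N(\beta-\beta^*)\le4\lambda\gamma$. In particular,*

$$
\sum_{k\in K}\|\tilde\alpha_k-\alpha^*_k\|_2+\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^*\|_2\le\frac{4\lambda|S|}{C^2}.
$$

**Proof of Theorem 1.** Evaluate $N$, $M$ and $Q$ at $h=\beta-\beta^*$. The Cauchy–Schwarz and triangle inequalities, applied in each block, give

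$$
\langle z,h\rangle\ge-\frac{\lambda}{2}N,\qquad
\mathcal P(\beta)-\mathcal P(\beta^*)\ge\sum_{k\in K\setminus S}\|h_k\|_2-\sum_{k\in S}\|h_k\|_2=N-2M .
$$

Hence, by (1),

$$
0\ \ge\ 2\{F(\beta)-F(\beta^*)\}\ \ge\ Q+\lambda(N-4M). \tag{2}
$$

Since $Q\ge0$, this gives $N\le4M$, so that $\gamma Q\ge M^2$. Multiplying (2) by $\gamma$, we obtain

$$
0\ \ge\ M^2+\lambda\gamma(N-4M)\ =\ (M-2\lambda\gamma)^2+\lambda\gamma\,(N-4\lambda\gamma).
$$

Thus $N\le4\lambda\gamma$. $\square$

### 3.2 Existence and an Improved Constant

The results of this subsection go beyond the theorem of [3] and are not needed for its proof. When $\mathcal V$ has a nontrivial null space, a penalized score matching objective can be unbounded below [10]. Theorem 1 does not presuppose a minimizer, so we can use it to exclude this possibility.

**Corollary 1.** *Under the assumptions of Theorem 1, on $\mathcal E$, the function $F$ attains its minimum, and every minimizer satisfies $N(\tilde\beta-\beta^*)\le2\lambda|S|/C^2$.*

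**Proof of Corollary 1.** The set $\{\beta:F(\beta)\le F(\beta^*)\}$ is nonempty and closed, and it is bounded by Theorem 1. The continuous function $F$ therefore has a minimizer.

Let $\tilde\beta$ be any minimizer, and evaluate $N$, $M$ and $Q$ at $h=\tilde\beta-\beta^*$. Since $L$ is quadratic and $\mathcal P$ is convex, for $0<t<1$ we have

$$
F(\tilde\beta)\le F(\tilde\beta-th)\le(1-t)F(\tilde\beta)+tF(\beta^*)-\tfrac12t(1-t)Q .
$$

Rearranging, dividing by $t$ and letting $t\to0$ gives $2\{F(\tilde\beta)-F(\beta^*)\}\le-Q$. We may therefore replace the zero in (2) by $-Q$. Using $\gamma Q\ge M^2$ as before,

$$
0\ \ge\ 2M^2+\lambda\gamma(N-4M)\ =\ 2(M-\lambda\gamma)^2+\lambda\gamma\,(N-2\lambda\gamma).
$$

Thus $N\le 2\lambda\gamma$. $\square$

As in [3], consistency follows when $\lambda|S|/C^2\to0$ and both $\mathcal E$ and the compatibility condition hold with probability tending to one.

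## 4 An Example

We now show that neither constant can be lowered. By (1), an example is specified by $Q$, $z$ and $\beta^*$. Appendix A shows that our choices arise from score matching models.

Take $d=1$, $K=\{1,2\}$ and $\lambda_0=\lambda/2$. For $R\ge1$, let

$$
Q(h)=Rh_0^2+h_1^2+R(h_2-h_1)^2,\qquad z=(0,-\lambda/2,-\lambda/2),\qquad\beta^*=(1,-3\lambda,0).
$$

Then $S=\{1\}$ and $\mathcal E$ holds. By the Cauchy–Schwarz inequality, for every $h$,

$$
M(h)^2=\big(\tfrac12|h_0|+|h_1|\big)^2\le\Big(1+\frac1{4R}\Big)Q(h).
$$

The compatibility condition thus holds with $\gamma=1+1/(4R)$, which tends to one as $R\to\infty$.

First, let $h=(0,2\lambda,2\lambda)$. Then $Q(h)/2=2\lambda^2=-\langle z,h\rangle$ and $\mathcal P(\beta^*+h)=3\lambda=\mathcal P(\beta^*)$. Hence $F(\beta^*+h)=F(\beta^*)$, while $N(h)=4\lambda$. The constant 4 is therefore optimal for the set of parameters covered by Theorem 1.

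Next, let $h=(0,\lambda,\lambda-\lambda/(2R))$. At $\beta^*+h$, the loss has gradient $(0,\lambda,-\lambda)$, and the penalty is differentiable with gradient $(0,-1,1)$. The convex function $F$ has zero gradient there, so this point is a minimizer. Its error is $N(h)=2\lambda-\lambda/(2R)$, and the constant 2 in Corollary 1 is also optimal.

## 5 Discussion

We have derived the error bound of [3] directly from the definitions, with no auxiliary lemmas.

The proof in [3], like its model in [1], decomposes both the penalty and the error norm over $S$ and its complement. It cancels terms to reach a cone inequality, and then adds the active and unpenalized errors to both sides to recover the full norm. Finally, it bounds the right-hand side by a multiple of $Q^{1/2}$ and absorbs that term into the left-hand side.

In our proof, the error norm in the noise bound is never decomposed, so nothing has to be restored. Inequality (2) serves as both the cone inequality and the error inequality, and the unpenalized block needs no separate treatment. Completing the square does the work of the absorption step.

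Compared with the KKT-based proofs [2, 6, 7], we need neither subgradients nor an exact minimizer. Theorem 1 therefore also covers a numerical solution as soon as its objective value is at most $F(\beta^*)$. Section 4 shows that the shorter argument loses nothing in the constant.

## Appendix

### A Construction of the Examples

Explicit designs were used in [8] to assess the tightness of prediction error bounds for the LASSO. Here we check that our examples occur in the model of Section 2.1. The error bound is a statement about each realization of the sample, so it suffices to exhibit one sample.

Take $d=1$, $\phi\equiv1$ and $j\notin K$. Choose observations whose coordinates are all positive and distinct, and let $v=1$ near these values. The entries of $\mathcal V$ are then first derivatives of $\psi$ and $\zeta$ at distinct points, and the entries of $u$ are averages of the corresponding second derivatives.

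These finitely many derivatives can be prescribed freely while keeping $\psi$ and $x\mapsto\zeta(x,1)+x^2$ smooth and compactly supported. With $\beta_0^*=1$, the conditional density is then proper and positive. Hence any vector $z$ and any positive semidefinite form $Q$ of rank at most $n$ can occur.

### B Necessity of the Corrections to the Compatibility Condition

In both examples below, $d=1$, $K=S=\{1\}$, $\beta_0^*=1$ and $z=0$, so $\mathcal E$ holds.

#### B.1 The Normalization

Let $\mathcal V^\top\mathcal V=nI$ and $\beta_1^*=2\lambda$. The minimizer is $\tilde\beta=(1,\lambda)$, with error $\lambda$. For every $h$,

$$
M(h)^2\le\tfrac54\|h\|_2^2=\tfrac{5}{4n}\|\mathcal Vh\|_2^2 .
$$

Without the factor $n^{-1}$, the compatibility condition would hold on either cone with $C^2=4n/5$. The claimed bound would be $5\lambda/n$, which fails for $n\ge6$.

#### B.2 The Cone

Let $n=1$, $Q(h)=h_0^2$ and $\beta_1^*=10\lambda$. Up to an additive constant, $F(\beta)=\tfrac12(\beta_0-1)^2+\lambda|\beta_1|$. The minimizer is $\tilde\beta=(1,0)$, with error $10\lambda$.

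With $S$ and its complement interchanged, the cone is $\{|h_1|\le|h_0|\}$, on which $M(h)^2\le\tfrac94Q(h)$. The condition would thus hold with $C^2=4/9$, and the claimed bound $9\lambda$ fails.
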